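\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Exponential Capacity of a Mean-Field Autoencoder from a Cavity Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An autoencoder with random encoding weights can store many more patterns than it has hidden units. For a mean-field model of such a network, Alemi and Abbara found by the replica method that the capacity is exponential in the ratio of hidden units to input units. Here we give a short proof of their formula. It covers every nonnegative margin, dense and sparse hidden layers, and the overlap between encoding and decoding weights. The established approach to formulas of this type first solves a Gaussian model and then proves a universality theorem. We replace both steps by one identity, valid directly for binary neurons, which follows from expanding a product and applying the Cauchy--Schwarz inequality. Two choices of a test vector in this identity give the two bounds on the capacity.
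\end{abstract}

\maketitle

The number of patterns that a neural network can store is a basic measure of what its architecture can do. For an autoencoder, to store a pattern is to recover it at the output from its image in a hidden layer. Alemi and Abbara \cite{AA} studied a network of binary neurons in which the encoder is random and only the decoder is learned. A mean-field approximation (MFA) turns each output unit into a perceptron whose inputs are weakly correlated with the label. Their replica calculation for this perceptron gives a capacity that is exponential in the expansion ratio of the hidden layer.

The calculation goes back to Gardner \cite{Gardner}, whose formula for uncorrelated labels was proved by Shcherbina and Tirozzi \cite{ST}. For Gaussian patterns, Stojnic \cite{Stojnic} found a much shorter proof from Gordon's comparison inequality \cite{Gordon} and convex duality, a method that became the convex Gaussian min-max theorem \cite{TOH}. It has been applied to the Gaussian analogue of the present model \cite{DKT,KA}. In particular, the zero-margin threshold of Deng, Kammoun and Thrampoulidis \cite{DKT} is Eq.~(\ref{max}) below in other variables; see also Cand\`es and Sur \cite{CS} for logistic labels. Binary patterns require a second and longer argument, which compares the optimization problem with its Gaussian version. Such comparisons were carried out by Oymak and Tropp \cite{OT} for restricted singular values and by Montanari, Ruan, Saeed and Sohn \cite{MRSS} for the largest margin in related models. At zero margin, the main case in \cite{AA}, something more is needed, because a margin that tends to zero may still be positive.

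In this Letter we prove the formula directly for binary neurons. The proof uses no Gaussian comparison inequality, interpolation, replacement of matrix entries or random matrix theory. The normal distribution enters once, through the central limit theorem for a single weighted sum. The other tools are the minimax theorem and textbook inequalities.

The network has $N_v$ input units, $N=N_h$ hidden units and $N_v$ output units, and $N/N_v\to\Lambda\in(0,\infty)$. The patterns $\xi^1,\dots,\xi^p$ have independent uniform $\pm1$ entries, and $p/N\to\alpha\in(0,\infty)$. The encoding weights $v_{ij}$ are independent standard normal variables, whose columns may be rescaled to length $\sqrt N$. In the MFA, output unit $j$ sees the hidden states $\sigma_i^\mu=\sgn(\eta_i^\mu+v_{ij}\xi_j^\mu)$, with independent noises $\eta_i^\mu\sim\mathcal N(0,N_v)$. Let $S$ be the $p\times N$ matrix with entries $s_{\mu i}=\xi_j^\mu\sigma_i^\mu$ and rows $s_\mu$. Scaling the decoding weights to unit Euclidean length, we call $w\in\R^N$ a \emph{solution} with robustness $\kappa\ge0$ if
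\begin{equation}
|w|=1,\qquad s_\mu\cdot w>\kappa\quad(\mu=1,\dots,p).
\label{solution}
\end{equation}
The \emph{margin} of a unit vector $w$ is $\min_\mu s_\mu\cdot w$. Its symmetry with the encoder is the overlap $e\cdot w$, where $e=v_{\cdot j}/|v_{\cdot j}|$.

Given the encoder, we use only the following properties of $S$. Its entries are independent and bounded by a constant, and there are a number $a>0$ and deterministic vectors $m,e$, with $|e|=1$, such that
\begin{equation}
\E s_{\mu i}=m_i,\qquad |m-ae|\to0,\qquad \max_i|e_i|\to0,\qquad \max_{\mu,i}|\Var s_{\mu i}-1|\to0 .
\label{H}
\end{equation}
In the MFA these hold with $a=\sqrt{2\Lambda/\pi}$. In the sparse perceptron of \cite{AA}, with coding level $f$, they hold with
\begin{equation}
a=\sqrt{2\Lambda/\pi}\,\exp\big(-[H^{-1}(f)]^2/2\big).
\label{a}
\end{equation}
Here $H(x)=\int_x^\infty Dt$, and $Dt=\phi(t)\,dt$ is the standard normal measure. Write $x_+=\max(x,0)$ and $\psi(x)=\int Dt\,(x+t)_+^2$.

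\medskip
\noindent\textbf{Theorem.} \emph{Let $\kappa\ge0$ and $a>0$. The equations}
\begin{equation}
\alpha_c\int_{aM-\kappa}^\infty Dt\,(\kappa+t-aM)^2=1-M^2,\qquad
\alpha_c\,a\int_{aM-\kappa}^\infty Dt\,(\kappa+t-aM)=M
\label{RS}
\end{equation}
\emph{determine a unique pair $(\alpha_c,M)$ with $\alpha_c>0$, and $M$ is the unique maximizer in}
\begin{equation}
\alpha_c=\alpha_c(\kappa,a)=\max_{-1\le x\le1}\frac{1-x^2}{\psi(\kappa-ax)} .
\label{max}
\end{equation}
\emph{For matrices $S$ as in Eq.~(\ref{H}), the following statements hold.}

(a) \emph{If $\alpha<\alpha_c$, a solution exists with probability $1-O(N^{-2})$. If $\alpha>\alpha_c$, the probability that a solution exists tends to zero.}

(b) \emph{Both $\alpha_c$ and $M$ increase strictly with $a$. As $a\to\infty$ at fixed $\kappa$,}
\begin{equation}
\alpha_c\sim\sqrt{2\pi}\,a\exp\big((a-\kappa)^2/2-1\big),\qquad 1-M\sim a^{-2}.
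\label{growth}
\end{equation}

(c) \emph{Let $\delta>0$, and let $\alpha<\alpha_c$ be close enough to $\alpha_c$. If $\kappa>0$, then with probability tending to one every solution has $|e\cdot w-M|\le\delta$. If $\kappa=0$, this holds for the solution of largest margin.}
\medskip

Equations (\ref{RS}) are Eqs.~(7) and (8) of \cite{AA} with a misprint corrected. The integrands there have $a$ in place of $aM$, although the factor $M$ is present in the saddle-point equations from which they are derived. Likewise, the sparseness factor that is attached to $M$ in \cite{AA} must be read as the rescaling (\ref{a}) of $a$, since renaming $M$ throughout would leave the capacity unchanged.

For a dense hidden layer and $\kappa=0$, Eq.~(\ref{growth}) reads
\[
\alpha_c\sim2\sqrt\Lambda\,\exp(\Lambda/\pi-1),
\]
which is the growth law of \cite{AA} together with its constant. The growth remains exponential at every fixed robustness and coding level, and the weights become fully symmetric as $\Lambda\to\infty$. The error probability in (a) can be summed over $j$, so $\alpha_c$ is also the threshold for decoding all $N_v$ outputs at once.

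The proof is given in the Supplementary Materials and rests on the following observation. Let $X$ be the matrix $S$, centered and divided by $\sqrt N$. Call a random vector \emph{stable} if it depends only weakly on each single row and column of $S$. For any two stable vectors $w$ and $u$,
\begin{equation}
\E\,u\cdot Xw=\E\,u\cdot g+\E\,h\cdot w+O(N^{-1/2}).
\label{idea}
\end{equation}
Here $g_\mu$ is $(Xw)_\mu$ with row $\mu$ first averaged out of $w$, and $h_i$ is $(X^Tu)_i$ with column $i$ first averaged out of $u$. These cavity fields take the place of the two Gaussian vectors in Gordon's inequality. They are themselves stable, so they can be used to build test vectors for the same identity. Building $u$ from $g$ shows that above $\alpha_c$ a stable vector with small coordinates cannot nearly satisfy the constraints unless it is short. Building $w$ from $h$ shows that below $\alpha_c$ a stable vector cannot nearly certify infeasibility unless it is short. A quadratic regularization supplies stable vectors, and one further inequality converts both conclusions into exact statements.

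Several ingredients are borrowed. Cavity fields were used for Gardner's problem by M\'ezard \cite{Mezard}, and deletion of both rows and columns was used for convex estimators by El Karoui \emph{et al.} \cite{EK}. Those arguments compute the response of the optimizer to a deletion, whereas we need only a crude upper bound on it. Equation (\ref{idea}) is a relative of the splitting of a Gaussian variable into creation and annihilation operators (see, e.g., \cite{Fock}) and of the tree calculus of Jones and Pesenti \cite{JP}. The regularization is a proximal step \cite{Rock}, and the use of duality follows \cite{Stojnic}. The last step is the small-ball method of Koltchinskii and Mendelson \cite{KM}. That dual vectors must be shown to have many sizable coordinates is also a central point of \cite{MRSS}.

To summarize, the replica-symmetric capacity is exact for the MFA, and both bounds follow from Eq.~(\ref{idea}). No separate test of replica symmetry is needed. The theorem does not address the full network, for which the evidence in \cite{AA} is numerical. There the entries within a row of $S$ are dependent, and Eq.~(\ref{idea}) would need a substitute for averaging out a column.

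\clearpage
\begin{center}
\textbf{\large Supplementary Materials}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_q$ for the $\ell^q$ norm, and $\|Z\|=(\E|Z|^2)^{1/2}$. Positive parts and inequalities of vectors are coordinatewise, $\one$ is the all-ones vector, and $b_\perp=b-(e\cdot b)e$. Constants $c,C>0$ do not depend on $N$. We often use the standard moment bound
\begin{equation}
\E\Big(b_0+\sum_k b_kY_k\Big)^{2q}\le C_q\Big(b_0^2+\sum_kb_k^2\Big)^q
\label{mom}
\end{equation}
for deterministic coefficients and independent, centered, uniformly bounded $Y_k$. In Secs.~\ref{cavity}--\ref{exact}, $\alpha_c$ is defined by Eq.~(\ref{max}) and $M$ is any maximizer.

\section{Distribution of the patterns in the mean-field model}
\label{model}

With probability tending to one, the encoder satisfies $\max_{i,j}|v_{ij}|\le\log N$ and $|\sum_iv_{ij}^2-N|+|\sum_iv_{ij}|\le N^{3/4}$ for all $j$. Fix such an encoder and an output $j$. Put $x_i=v_{ij}/\sqrt{N_v}$ and $\theta=H^{-1}(f)$, where $0<f<1$. A hidden unit with threshold $\theta\sqrt{N_v}$ has $\E[\sigma_i^\mu\mid\xi_j^\mu]=\beta_i+\xi_j^\mu m_i$, with
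\begin{equation}
\begin{aligned}
m_i&=H(\theta-x_i)-H(\theta+x_i)=2\phi(\theta)x_i+O(|x_i|^3),\\
\beta_i&=H(\theta-x_i)+H(\theta+x_i)-1=2f-1+O(x_i^2).
\end{aligned}
\label{means}
\end{equation}
Hence $|m-ae|\to0$ for $a=2\phi(\theta)\sqrt\Lambda$, which is Eq.~(\ref{a}).

In the dense case $\beta=0$, so the $s_{\mu i}$ are independent signs with means $m_i$, and Eq.~(\ref{H}) holds. In the sparse case, the calculation in \cite{AA} also takes the $s_{\mu i}$ to be independent signs, with means $2\phi(\theta)x_i$, so Eq.~(\ref{H}) holds again. This omits a dependence caused by $\beta$, which we restore in Sec.~\ref{sparse}.

The theorem applies to every sequence of matrices satisfying Eq.~(\ref{H}). Choosing the worst admissible encoder and output for each $N$ shows that its bounds are uniform over them. This justifies the sum over $j$ in the main text.

\section{Cavity analysis of the reduced perceptron}
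\label{cavity}

A \emph{line} $\ell$ of $S$ is a row $\mu$ or a column $i$, and $\E_\ell$ averages over the entries of that line alone. Random vectors may depend on $S$ and on additional independent randomness. We call $Z$ \emph{stable} if
\[
\|Z\|^2+\sum_\ell\|Z-\E_\ell Z\|^2=O(1),
\]
and \emph{spread} if $\E|Z|_\infty^2\to0$. Among vectors that do not depend on line $\ell$, the closest to $Z$ is $\E_\ell Z$. Therefore $O(1)$-Lipschitz functions of stable vectors are stable.

\subsection{The identity}

Let $X=(S-\one m^T)/\sqrt N$. For stable $w\in\R^N$ and $u\in\R^p$, define $g=g(w)$ and $h=h(u)$ by
\[
g_\mu=\sum_iX_{\mu i}\,\E_\mu w_i,\qquad h_i=\sum_\mu X_{\mu i}\,\E_iu_\mu .
\]
Neither $\E_\mu w_i$ nor $\E_iu_\mu$ depends on the centered variable $X_{\mu i}$, so the product of these three factors has mean zero. Expanding the right side below therefore gives
\begin{equation}
\E\,[u\cdot Xw-u\cdot g-h\cdot w]=\E\sum_{\mu,i}X_{\mu i}(u_\mu-\E_iu_\mu)(w_i-\E_\mu w_i).
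\label{identity}
\end{equation}
By Cauchy--Schwarz, its absolute value is at most
\[
\frac C{\sqrt N}\Big(\sum_i\|u-\E_iu\|^2\Big)^{1/2}\Big(\sum_\mu\|w-\E_\mu w\|^2\Big)^{1/2}=O(N^{-1/2}).
\]
This proves Eq.~(\ref{idea}).

\subsection{Properties of the cavity fields}

\emph{The fields are stable.} If $b$ does not depend on row $\mu$, then $\E(\sum_iX_{\mu i}b_i)^2=(1+o(1))\|b\|^2/N$, uniformly in $b$ and $\mu$. Thus $\|g\|=O(1)$. For any line $\ell$,
\[
g_\mu-\E_\ell g_\mu=\sum_iX_{\mu i}\,\E_\mu(w_i-\E_\ell w_i)+\sum_{i:(\mu,i)\in\ell}X_{\mu i}\,\E_\mu\E_\ell w_i .
\]
Each entry of $S$ lies on two lines, so Jensen's inequality gives
\[
\sum_\ell\|g-\E_\ell g\|^2\le\frac{Cp}N\Big(\sum_\ell\|w-\E_\ell w\|^2+2\|w\|^2\Big)=O(1).
\]
The same argument applies to $h$.

\emph{The field $h$ has the length of $u$ and is nearly orthogonal to $e$.} First,
\[
\|h\|^2=\frac{1+o(1)}N\sum_i\big(\|u\|^2-\|u-\E_iu\|^2\big)=\|u\|^2+o(1).
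\]
Next, the scalar $Y=e\cdot h$ is stable, while $\E_ih_i=0$ and $\|h_i\|=O(N^{-1/2})$. Hence
\[
\E Y^2=\sum_ie_i\,\E[h_i(Y-\E_iY)]=O(N^{-1/2})
\]
by Cauchy--Schwarz. So $h_\perp$ is stable and $\|h_\perp\|=\|u\|+o(1)$. If $|u|\le C$, then $\E h_i^4=O(N^{-2})$ by Eq.~(\ref{mom}). In that case $\E|h|_\infty^2\le(\sum_i\E h_i^4)^{1/2}\to0$, so $h$ and $h_\perp$ are spread.

Define the deficit of $w$ and its cavity version by
\[
r(w)=\frac{\kappa|w|\one-Sw}{\sqrt N},\qquad d(w)=\frac{\kappa|w|-m\cdot w}{\sqrt N}\,\one-g(w).
\]
Then $d(w)$ is stable, and Eq.~(\ref{idea}) becomes
\begin{equation}
\E\,u\cdot r(w)=\E\,u\cdot d(w)-\E\,h(u)_\perp\cdot w+o(1).
\label{key}
\end{equation}

\emph{The cavity deficit has its Gaussian size.} For $b\in\R^N$ let
\[
Q(b)=\int Dt\,\big(\kappa|b|-a\,e\cdot b+t|b|\big)_+^2 .
\]
We claim that if $w$ is stable and spread, then
\begin{equation}
\|d(w)_+\|^2=\alpha\,\E Q(w)+o(1).
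\label{clt}
\end{equation}
For every $\delta>0$ there is $C_\delta$ such that, for large $N$, all $\mu$ and all deterministic $b$,
\[
\big|\E(\kappa|b|-s_\mu\cdot b)_+^2-Q(b)\big|\le\delta|b|^2+C_\delta|b|_\infty^2 .
\]
Indeed, by homogeneity we may take $|b|=1$. The left side is then bounded. It tends to zero along every sequence with $N\to\infty$ and $|b|_\infty\to0$, by the central limit theorem and the fourth moment bound (\ref{mom}).

Apply this estimate to $b=\E_\mu w$, conditionally on everything but row $\mu$. By Jensen's inequality and the spread of $w$, and then because $\sqrt Q$ is Lipschitz and $w$ is stable,
\[
\sum_\mu\E\,r_\mu(\E_\mu w)_+^2=\frac1N\sum_\mu\E Q(\E_\mu w)+o(1)=\alpha\,\E Q(w)+o(1).
\]
Finally, $|d_\mu(w)-r_\mu(\E_\mu w)|\le C|w-\E_\mu w|/\sqrt N$, and the mean squares of these errors sum to $O(1/N)$. This proves Eq.~(\ref{clt}).

\subsection{The two test vectors}

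Since $Q(b)=|b|^2\psi(\kappa-a\,e\cdot b/|b|)$ for $b\ne0$, Eq.~(\ref{max}) says that
\begin{equation}
\alpha_cQ(b)\ge|b_\perp|^2,\quad\text{with equality if }e\cdot b=M|b|.
\label{Q}
\end{equation}
In the next two statements, $C_0$ depends only on $\alpha$, $\kappa$ and $a$.

\emph{If $\alpha>\alpha_c$ and $w$ is stable and spread, then}
\begin{equation}
\|w\|\le C_0\|r(w)_+\|+o(1).
\label{above}
\end{equation}
Take $u=d(w)_+$ in Eq.~(\ref{key}). Equations (\ref{clt}) and (\ref{Q}) give $\|w_\perp\|\le\sqrt{\alpha_c/\alpha}\,\|u\|+o(1)$, so
\[
\|u\|\,\|r(w)_+\|\ge\|u\|^2-\|u\|\,\|w_\perp\|-o(1)\ge\big(1-\sqrt{\alpha_c/\alpha}\big)\|u\|^2-o(1).
\]
This bounds $\|u\|$. The claim follows because $\|u\|^2\ge\alpha\psi(\kappa-a)\|w\|^2-o(1)$ by Eq.~(\ref{clt}).

\emph{Let $\alpha<\alpha_c$ and $\gamma>0$. If $u\ge0$ is stable, $|u|\le C$, and $u\cdot r(b)\ge-\gamma|b|$ for all $b\in\R^N$, then}
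\begin{equation}
\|u\|\le C_0\gamma+o(1).
\label{below}
\end{equation}
Take $w=\sqrt{1-M^2}\,h_\perp+M|h_\perp|e$ in Eq.~(\ref{key}), where $h=h(u)$. This vector is stable and spread, has length $|h_\perp|$, and gives equality in Eq.~(\ref{Q}). Thus $\|d(w)_+\|^2=(\alpha/\alpha_c)(1-M^2)\|u\|^2+o(1)$, and
\[
\gamma\|u\|+o(1)\ge-\E\,u\cdot r(w)\ge\sqrt{1-M^2}\,\big(1-\sqrt{\alpha/\alpha_c}\big)\|u\|^2-o(1).
\]
The claim follows because $|M|<1$.

\section{Stability of the regularized saddle point}
\label{saddle}

We now construct vectors to which Eqs.~(\ref{above}) and (\ref{below}) apply. Fix $\epsilon>0$. Let $\zeta_0=(z,y)\in\R^N\times\R^p$ be independent of $S$, with $\E|\zeta_0|^4=O(1)$ and $z$ spread. On $w\in\R^N$, $u\ge0$, the function
\[
L(w,u)=u\cdot r(w)+\frac\epsilon2|w-z|^2-\frac\epsilon2|u-y|^2
\]
is strongly concave in $u$ and, because $\kappa\ge0$, strongly convex in $w$. It has a unique saddle point $\zeta=(w,u)$, and $L(w',u)-L(w,u')\ge\frac\epsilon2|\zeta-\zeta'|^2$ for every $\zeta'=(w',u')$ with $u'\ge0$. Equivalently,
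\begin{equation}
u\cdot r(w')-u'\cdot r(w)\ge\epsilon\,(\zeta-\zeta_0)\cdot(\zeta-\zeta').
\label{VI}
\end{equation}
The choice $\zeta'=0$ gives $|\zeta|^2\le\zeta\cdot\zeta_0$, so $|\zeta|\le|\zeta_0|$ and $|\zeta-\zeta_0|\le|\zeta_0|$. Next, increase one coordinate of $u$, or take $\zeta'=(w+b,u)$ and use $r(w+b)\le r(w)+r(b)$. These choices give
\begin{equation}
r(w)\le\epsilon(u-y),\qquad u\cdot r(b)\ge\epsilon(z-w)\cdot b\quad\text{for all }b\in\R^N.
\label{KKT}
\end{equation}

\emph{The saddle point is stable, and $w$ is spread.} Let $\zeta^\ell=(w^\ell,u^\ell)$ be the saddle point under the extra constraint $u_\mu=0$ if $\ell$ is row $\mu$, or $w_i=0$ if $\ell$ is column $i$. It does not depend on line $\ell$. It satisfies Eq.~(\ref{VI}) for test points that obey the constraint, so $|\zeta^\ell|\le|\zeta_0|$.

Test the inequality for $\zeta$ at $\zeta^\ell$. Test the inequality for $\zeta^\ell$ at $\zeta$ with the constrained coordinate set to zero, and add the two. Setting a coordinate to zero does not increase $|w|$. With $s^i$ denoting column $i$ of $S$, we obtain
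\begin{align*}
|\zeta-\zeta^\mu|^2&\le u_\mu D_\mu,& D_\mu&=y_\mu+r_\mu(w^\mu)/\epsilon,\\
|\zeta-\zeta^i|^2&\le w_iD_i,& D_i&=z_i+s^i\cdot u^i/(\epsilon\sqrt N).
\end{align*}
Since $u_\mu$ is a coordinate of $\zeta-\zeta^\mu$ and $w_i$ is a coordinate of $\zeta-\zeta^i$,
\begin{equation}
|\zeta-\zeta^\ell|\le|D_\ell|,\qquad |w_i|\le|D_i|.
\label{loo}
\end{equation}
Apply Eq.~(\ref{mom}) conditionally on everything but line $\ell$. It gives $|D_\mu|\le|y_\mu|+Y_\mu$ and $|D_i|\le|z_i|+C|m_i|\,|\zeta_0|/\epsilon+Y_i$, where $\E Y_\ell^4=O(N^{-2})$ uniformly in $\ell$. Hence $\sum_\ell\E D_\ell^2=O(1)$ and $\E\max_iD_i^2\to0$, which proves both assertions.

By Eq.~(\ref{KKT}), $|r(w)_+|\le\epsilon|\zeta_0|$ and $u\cdot r(b)\ge-\epsilon|\zeta_0|\,|b|$. Equations (\ref{above}) and (\ref{below}) now give, with $C$ independent of $\epsilon$,
\begin{equation}
\begin{aligned}
\|w\|&\le C\epsilon+o(1)&&\text{if }\alpha>\alpha_c,\\
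\|u\|&\le C\epsilon+o(1)&&\text{if }\alpha<\alpha_c\text{ and }|\zeta_0|\text{ is bounded by a constant}.
\end{aligned}
\label{small}
\end{equation}

\section{From approximate to exact storage}
\label{exact}

Both halves of part (a) use the following small-ball bound \cite{KM}. Let $A$ be a matrix with $k$ rows and independent, uniformly bounded entries of variance at least $1/2$. Let $T$ be a nonempty deterministic set of unit vectors, and let $\tau$ be an independent vector of $k$ uniform signs. Then, with probability at least $1-\exp(-2c^2k)$,
\begin{equation}
\inf_{b\in T}|Ab|_1\ge ck-2W,\qquad W=\E\sup_{b\in T}\tau\cdot Ab,
\label{sb}
\end{equation}
where $c$ depends only on the bound on the entries.

To see this, put $\chi(x)=\min(|x|,1)$. For a unit vector $b$, each $Y=(Ab)_n$ has $\E Y^2\ge1/2$ and, by Eq.~(\ref{mom}), $\E Y^4\le C(\E Y^2)^2$. The Paley--Zygmund inequality gives $\E\chi(Y)\ge2c$. Let
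\[
Z=\sup_{b\in T}\sum_{n=1}^k\big[\E\chi((Ab)_n)-\chi((Ab)_n)\big].
\]
Symmetrization and the contraction inequality for 1-Lipschitz functions \cite{BLM} give
\[
\E Z\le2\,\E\sup_{b\in T}\sum_n\tau_n\chi((Ab)_n)\le2W.
\]
One row changes $Z$ by at most one, so the bounded differences inequality \cite{BLM} gives $\mathrm P(Z>\E Z+ck)\le\exp(-2c^2k)$. Since $|Ab|_1\ge2ck-Z$ on $T$, Eq.~(\ref{sb}) follows.

\subsection{Above capacity}

Let $\alpha>\alpha'>\alpha_c$. Split $S$ into its first $\lfloor\alpha'N\rfloor$ rows $S'$ and the remaining $k$ rows $A$. Put
\[
T=\{b:|b|=1,\ S'b\ge\kappa\one\},\qquad \omega(z)=\sup_{b\in T\cup\{0\}}z\cdot b .
\]
Let $z$ be either $A^T\tau/N$ or $A^T\one/N$. It is independent of $S'$. Each $z_i$ is a bounded multiple of $m_i$ plus a variable with fourth moment $O(N^{-2})$, so $z$ is spread and $\E|z|^4=O(1)$.

Apply Sec.~\ref{saddle} to $S'$ with $\zeta_0=(z,0)$. Every $b\in T$ has $r(b)\le0$, so Eq.~(\ref{KKT}) gives $z\cdot b\le w\cdot b\le|w|$. By Eq.~(\ref{small}), $\E\omega(z)\le C\epsilon+o(1)$. As $\epsilon$ is arbitrary, $\E\omega(z)\to0$.

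A solution $b$ for the whole matrix lies in $T$ and has $Ab\ge0$. Hence
\[
|Ab|_1=\one\cdot Ab\le N\omega(A^T\one/N)=o(N)\quad\text{in probability}.
\]
On the other hand, Eq.~(\ref{sb}) applies conditionally on $S'$ whenever $T$ is nonempty, with $W\le N\,\E[\omega(A^T\tau/N)\mid S']=o(N)$ in probability. It gives $|Ab|_1\ge c(\alpha-\alpha')N-o(N)$ with probability tending to one. So the probability that a solution exists tends to zero.

\subsection{Below capacity}

Let $\alpha<\alpha_c$ and $\delta>0$. Apply Sec.~\ref{saddle} with $z=0$ and $y=\one/\sqrt N$. By Eq.~(\ref{small}), $V=|\zeta|^2\le u\cdot y$ has mean at most $C\epsilon+o(1)$. Fix $\epsilon$ so that $\E V\le\delta^2/2$ for large $N$.

To bound the fluctuations of $V$, maximize $L$ over $u$. This gives $u=(y+r(w)/\epsilon)_+$ and
\[
V=\min_{b\in\R^N}\Big[|b|^2+\sum_\mu\big(y_\mu+r_\mu(b)/\epsilon\big)_+^2\Big].
\]
Without term $\mu$ the minimizer is $w^\mu$, so dropping that term lowers the minimum by between $0$ and $D_\mu^2$. Reveal the rows one at a time. The martingale differences $\Delta_\mu$ of $V$ then satisfy $\E\Delta_\mu^4\le16\,\E D_\mu^8=O(N^{-4})$, by Eq.~(\ref{mom}). Burkholder's inequality \cite{Burk}, $\E(\sum\Delta_\mu)^4\le C\,\E(\sum\Delta_\mu^2)^2$, yields $\E(V-\E V)^4=O(N^{-2})$. Therefore $|u|\le\delta$ with probability $1-O(N^{-2})$.

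Suppose that $|u|\le\delta$ and that there is no solution. Since $\kappa\ge0$, this means $\max_{|w'|\le1}\min_\mu s_\mu\cdot w'\le\kappa$. By the minimax theorem, there is a unit vector $b\in\R^p$ with $b\ge0$ and $|S^Tb|\le\kappa|b|_1$. Then $b\cdot r(w)\ge0$, so Eq.~(\ref{KKT}) gives $y\cdot b\le u\cdot b\le\delta$. Consequently
\begin{equation}
|b|_1\le\delta\sqrt N,\qquad |S^Tb|_1\le\sqrt N\,|S^Tb|\le\kappa\delta N.
\label{cert}
\end{equation}

Now use Eq.~(\ref{sb}) with $A=S^T$ and $T=\{b:|b|=1,\ |b|_1\le\delta\sqrt N\}$. On this set $|b|_{4/3}\le(|b|_1|b|)^{1/2}\le\sqrt\delta\,N^{1/4}$, and $\E|S\tau|_4\le CN^{3/4}$ by Eq.~(\ref{mom}). H\"older's inequality gives $W\le C\sqrt\delta\,N$. If $\delta$ was chosen with $\kappa\delta<c-2C\sqrt\delta$, then Eq.~(\ref{cert}) is impossible outside an event of exponentially small probability. This proves part (a).

\section{Growth of the capacity and symmetry of the weights}
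\label{scalar}

\subsection{The capacity equations}

Write $R(x)=(1-x^2)/\psi(\kappa-ax)$. Equations (\ref{RS}) read
\[
\alpha_c\,\psi(\kappa-aM)=1-M^2,\qquad \alpha_c\,a\,\psi'(\kappa-aM)=2M .
\]
A maximizer of $R$ is interior, so together with the maximum it satisfies these equations. Conversely, take any pair satisfying them with $\alpha_c>0$. Then $0<M<1$. The function $\sqrt\psi$ is convex, being an $L^2$ norm of nonnegative convex functions. Hence $\sqrt{1-x^2}-\sqrt{\alpha_c\psi(\kappa-ax)}$ is strictly concave. It vanishes together with its derivative at $x=M$, so it is negative elsewhere. Thus $M$ is the unique maximizer of $R$ and $\alpha_c=\max R$. In particular, $M$ is the only critical point of $R$ in $(-1,1)$.

It follows that $\alpha_c$ and $M$ are continuous in $(\kappa,a)$. Also $\alpha_c$ decreases strictly to zero as $\kappa$ grows, and it increases strictly with $a$ because $M>0$.

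The function $\psi$ is a convolution of log-concave functions, so it is log-concave \cite{Prek}. Hence $\lambda=\psi'/\psi$ is positive and nonincreasing. The derivative $R'(x)$ has the sign of $a\lambda(\kappa-ax)-2x/(1-x^2)$, which increases strictly with $a$ when $x>0$. So $M$ increases strictly with $a$. Moreover,
\begin{equation}
\frac{2M}{1-M^2}=a\lambda(\kappa-aM)\ge a\lambda(\kappa),
\label{stat}
\end{equation}
so $M\to1$ and $x:=aM-\kappa\sim a$ as $a\to\infty$. In this limit
\[
\psi(-x)=\phi(x)\int_0^\infty t^2\exp(-xt-t^2/2)\,dt\sim\frac{2\phi(x)}{x^3},\qquad \psi'(-x)\sim\frac{2\phi(x)}{x^2}.
\]
Thus $\lambda(-x)\sim a$, and Eq.~(\ref{stat}) gives $1-M\sim a^{-2}$. Then $x^2/2=(a-\kappa)^2/2-1+o(1)$ and $\alpha_c=2M/(a\psi'(-x))\sim a/\phi(x)$. This proves part (b).

We record a consequence of part (a). If $\alpha<\alpha_c(0,a)$, the largest margin converges in probability to the root $\kappa^*>0$ of $\alpha_c(\kappa^*,a)=\alpha$, and $\kappa^*$ increases strictly with $a$. A positive largest margin is attained by only one unit vector, since the normalized midpoint of two would do better.

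\subsection{The overlap}

Let $\kappa,\delta>0$. For small $t\ne0$, the shifted rows $s_\mu+te$ satisfy Eq.~(\ref{H}) with $a+t$ in place of $a$. Put $\kappa_t=\kappa+tM+|t|\delta>0$. For small enough $|t|$,
\[
\alpha_c(\kappa_t,a+t)=\max_x\frac{1-x^2}{\psi\big(\kappa-ax+t(M-x)+|t|\delta\big)}<\alpha_c(\kappa,a).
\]
Indeed, where $|x-M|\le\delta/2$ the argument of $\psi$ has increased. Where $|x-M|\ge\delta/2$ the ratio tends uniformly to $R(x)$ as $t\to0$, and $R$ stays away from its maximum there.

The shift adds $t\,e\cdot w$ to the margin of $w$. Apply part (a) to the shifts by $t$ and $-t$, for one small $t>0$. For all $\alpha$ in a neighborhood of $\alpha_c(\kappa,a)$, with probability tending to one, every unit vector satisfies
\begin{equation}
\min_\mu s_\mu\cdot w+t\,|e\cdot w-M|\le\kappa+t\delta .
\label{overlap}
\end{equation}
This proves part (c) for $\kappa>0$.

For $\kappa=0$, take $\alpha<\alpha_c(0,a)$ and apply Eq.~(\ref{overlap}) at robustness $\kappa^*$, with $\delta$ arbitrary. The overlap of the solution of largest margin then converges in probability to $M(\kappa^*,a)$. This tends to $M(0,a)$ as $\alpha\uparrow\alpha_c(0,a)$, and the proof of the theorem is complete.

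\section{Sparse hidden units with their common bias}
\label{sparse}

This section is not needed for the theorem. It shows that exponential growth persists when the dependence omitted in the sparse calculation of \cite{AA} is kept. Let $f\ne1/2$, $\rho=2\sqrt{f(1-f)}$ and $\bar\alpha=\alpha_c(\kappa/\rho,a/\rho)$, with $a$ as in Eq.~(\ref{a}). \emph{For a fixed output unit, with probability tending to one, a solution exists if $\alpha<\bar\alpha$ and does not exist if $\alpha>2\bar\alpha$.}

Condition on the labels and write $s_\mu=\tilde s_\mu+\xi_j^\mu\beta$. By Eq.~(\ref{means}), the rows $\tilde s_\mu/\rho$ have independent entries and satisfy Eq.~(\ref{H}) with $a/\rho$. A solution has $\tilde s_\mu\cdot w>\kappa$ throughout a label class with $\xi_j^\mu\,\beta\cdot w\le0$. Each of the two classes has $(\alpha/2+o(1))N$ members, so part (a) gives the second claim.

For the first claim, let $\alpha<\bar\alpha$. The largest margin for the rows $\tilde s_\mu$ converges to some $\kappa_0>\kappa$. Put $b=\beta/|\beta|$, so that $|b|_\infty\to0$ and $b\cdot e\to0$ by Sec.~\ref{model}, and fix $0<t<\kappa_0-\kappa$. The rows $\tilde s_\mu\pm tb$ have a mean of length $\sqrt{a^2+t^2}+o(1)$. Their largest margins, attained at $w^\pm$, therefore converge to some $\kappa_1>\kappa_0$:
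\[
\min_\mu\tilde s_\mu\cdot w^\pm\pm t\,b\cdot w^\pm\to\kappa_1\quad\text{in probability}.
\]
The first term is at most $\kappa_0+o(1)$ and the second is at most $t$. So, with probability tending to one, $\pm b\cdot w^\pm>0$ and $\min_\mu\tilde s_\mu\cdot w^\pm>\kappa$. Some convex combination of $w^+$ and $w^-$ is orthogonal to $\beta$, and after normalization it satisfies Eq.~(\ref{solution}).

\end{document}
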